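# Rate of convergence to the limiting regime in large loss networks with bounded influence and general service times.

Claude

*Autonomous unpublished manuscript*

### Abstract.

For a loss network started empty, we bound the relative entropy with respect to the stationary regime by the offered load times the normalized integrated tail of the busy period of an auxiliary $M/G/\infty$ system. The service distribution is common to all classes and is arbitrary with finite mean. The load of the auxiliary system depends only on a static quantity, the influence of one permanent customer. When this influence is bounded, we obtain convergence in time logarithmic in the load for light tails, constant service included. If the integrated service tail is subexponential, we obtain the exact limiting total variation profile of the full state. The influence is bounded in networks with two-link routes and bounded link loads, and in bounded-degree hard-core (CSMA) networks below the tree uniqueness threshold.

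## 1. Introduction.

Consider a system with infinitely many servers and $n$ classes of customers. Service times are positive and i.i.d., with distribution function $B$ and mean $1$. Put
$$\overline B=1-B,\qquad \psi(t)=\int_t^\infty \overline B(x)\,dx,\qquad \theta_t=1-\psi(t).$$
Let $Q(t)\in\mathbb Z_+^n$ count the customers of each class. In state $k$, customers of class $i$ arrive with intensity
$$\lambda_i(k)=\Phi(k+e_i)/\Phi(k).$$
Here $\Phi\ge0$, $\Phi(0)=1$, and the set $\mathcal S=\{\Phi>0\}$ is downward closed. We assume that every $\lambda_i$ is nonincreasing on $\mathcal S$, and call such a system a *network*. Its offered load is $\rho=\sum_i\lambda_i(0)>0$.

The choice $\Phi(k)=\prod_i\lambda_i^{k_i}\mathbf 1\{k\in\mathcal S\}$ gives all loss networks. It includes $M/G/\infty$. It also includes the hard-core (CSMA) network, in which $\mathcal S$ consists of the independent sets of a graph.

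Let $X(t)$ be the *full state*: the classes of the customers present, with their elapsed and remaining service times. Its stationary law $\mu$ is known (see [2], [3], [4]). The counts have law $\pi(k)\propto\Phi(k)/k!$, where $k!=\prod_i k_i!$, whatever $B$ is. Given the counts, the pairs (elapsed time, remaining time) are independent and distributed as in a stationary renewal process.

Let $m$ be the stationary mean number of customers. Unless stated otherwise, the network starts empty. Put
$$d(t)=\sup_A|P(X(t)\in A)-\mu(A)|,\qquad \varphi(t)=\sup_k|P(Q(t)=k)-\pi(k)|\le d(t).$$

Golovastova [1] estimates $\varphi(t)$ for $M/G/\infty$ in two ways. One uses the explicit Poisson law of $Q(t)$. The other uses regeneration and Stadje's formula [5] for the busy period. For a large network there is in general no explicit transient law, and regeneration is too rare to be useful. We show that a busy period estimate nevertheless holds, with the load replaced by a measure of the interaction between customers.

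For $\theta\in[0,1]$ and $o\in\mathcal S$ let
$$Z(\theta,o)=\sum_k\Phi(o+k)\frac{\theta^{|k|}}{k!},\qquad \pi_{\theta,o}(k)=\frac{\Phi(o+k)\,\theta^{|k|}}{k!\,Z(\theta,o)},\qquad \beta_i(\theta,o)=\frac{Z(\theta,o+e_i)}{Z(\theta,o)} .$$
Thus $\pi_{\theta,o}$ is the stationary law when the customers $o$ stay forever and all arrival rates are multiplied by $\theta$. Under this law the mean of $k_i$ is $\theta\beta_i(\theta,o)$.

**Definition.** *The network has influence at most $\kappa>0$ if*
$$\sum_i|\beta_i(\theta,o+e_j)-\beta_i(\theta,o)|\le\kappa\qquad\text{for all }\theta\in[0,1]\text{ and all }o,j\text{ with }o+e_j\in\mathcal S.\tag{1}$$

This condition does not involve $B$. It always holds with $\kappa=\rho$. Section 5 gives families in which $\kappa$ does not grow with the size of the network.

Let $G$ be the busy period distribution function of the $M/G/\infty$ system with service law $B$ and arrival rate
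$$\eta=3\kappa(1+\kappa e^{\kappa}).$$
Our main result, Theorem 1, is the relative entropy bound
$$D\big(X(t)\,\|\,\mu\big)\le\rho\,\Psi(t),\qquad \Psi(t)=\int_t^\infty\overline G(x)\,dx\Big/\int_0^\infty\overline G(x)\,dx .\tag{2}$$
It holds for every $B$ and every $t\ge0$. For fixed $B$ and $\kappa$, the method gives three further results.

- For light tails, a time of order $\ln(2+\rho)$ suffices for convergence (Theorem 2).
- If $\psi$ is a subexponential tail, then $d(t)=1-e^{-m\psi(t)}+o(1)$ as $m\to\infty$, uniformly in $t$ (Theorem 3).
- For regularly varying tails of index $-\alpha$ with $1<\alpha<2$, the explicit $M/G/\infty$ formula for $Q(t)$ extends to networks, with total variation error $o(\sqrt\rho\,\psi(t))$ (Theorem 4).

For general service times, polynomial rates were obtained by Veretennikov [6] and Zverkina [7] for single-class systems, under hazard rate conditions and with constants depending on the system. At small loads, large networks can be treated by comparison with a branching process [8]. For exponential clocks, logarithmic mixing up to the uniqueness threshold is due to Chen, Liu and Vigoda [11]. The system with constant service has been proposed as a sampler in [17].

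Condition (1) is a form of spectral independence [9], [10]. Lemma 2 below is a version of the known passage from spectral to entropic independence [12], [13]. Revealing a configuration point by point is the idea behind the field dynamics [14] and its localization scheme [13]. The new step is to reveal, in their true order of arrival, the customers that will be present at time $t$. This leads to a renewal inequality whose kernel is exactly the kernel in Stadje's formula.

## 2. Results used. Service time distributions.

After the general estimate we treat three classes of distributions (see [20]).

1. *Light tails:* $\int_0^\infty e^{sx}\,dB(x)<\infty$ for some $s>0$.

2. *Subexponential integrated tail:* the distribution function $1-\psi$ is subexponential. The tail of its convolution square is $\psi(t)+\int_0^t\overline B(t-s)\psi(s)\,ds$, so this means that $\psi>0$ and
$$\int_0^t\overline B(t-s)\big(\psi(s)-\psi(t)\big)\,ds=o(\psi(t)).\tag{3}$$
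The class contains the lognormal laws, the Weibull laws with shape less than $1$, and the next class.

3. *Regularly varying tails:* $\overline B(x)=x^{-\alpha}\mathscr L(x)$, where $\alpha>1$ and $\mathscr L$ is slowly varying.

We write $D(\cdot\|\cdot)$ for relative entropy, and a random element in the first argument stands for its law. Total variation distance is denoted by $\|\cdot\|$. We use the chain rule, the fact that taking marginals does not increase $D$, and Pinsker's inequality $\|\nu-\nu'\|^2\le D(\nu\|\nu')/2$. Put
$$\operatorname{kl}(a,b)=a\ln(a/b)-a+b,\qquad \operatorname{kl}(0,b)=b.$$

**Property 1** (see [19]). *Suppose that, under laws $P$ and $P'$, a marked point process with $n$ classes on $(0,s]$ has intensities $p(u)a_i(u)$ and $p(u)b_i(u)$ with respect to its own history. Suppose that the conditional law of the marks is the same, that $p$ and $b_i$ are bounded, and that $a_i\le Cb_i$. Then*
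$$\frac{dP}{dP'}=\prod_{\text{points }(u,i)}\frac{a_i(u)}{b_i(u)}\,\exp\Big\{-\int_0^sp\sum_i(a_i-b_i)\,du\Big\},\qquad D(P\|P')=E_P\int_0^sp\sum_i\operatorname{kl}(a_i,b_i)\,du .$$
*The intensity with respect to the process's own history is the conditional expectation, given that history, of its intensity with respect to any larger filtration.*

Put
$$c(t)=\eta\,\overline B(t)\,e^{-\eta\theta_t},\qquad q=\int_0^\infty c(t)\,dt=1-e^{-\eta}.$$

**Property 2** (Stadje [5]; see also [1]). *We have $\eta\,\overline G=\sum_{j\ge1}c^{*j}$.*

Integrating the identity $\eta\overline G=c+c*\eta\overline G$ over $(t,\infty)$ gives
$$\Psi(t)=q^{-1}\int_t^\infty c(x)\,dx+(c*\Psi)(t).\tag{4}$$

We often use the following comparison, which follows by iteration. If the kernel has integral less than $1$, then a bounded function satisfying $v\le z+c*v$ is at most the bounded solution of $h=z+c*h$. The same holds with the inequalities reversed.

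**Property 3.** *Let $\tilde c\ge0$ have integral $\tilde q<1$. Let $g>0$ be nonincreasing on $[0,\infty)$ and tend to $0$. Suppose that*
$$z(t):=\int_0^t\tilde c(t-s)\big(g(s)-g(t)\big)\,ds=o(g(t)).$$
*Then the bounded solution of $h=z+\tilde c*h$ is $o(g(t))$.*

*Proof.* We have $\tilde c*g\le\tilde qg+z$. Take $0<\epsilon<1-\tilde q$ and $t_1$ such that $z\le\epsilon g$ on $[t_1,\infty)$. The finite number $M(T)=\sup_{t\le T}h(t)/g(t)$ satisfies
$$M(T)\le\max\{M(t_1),\ \epsilon+(\tilde q+\epsilon)M(T)\}.$$
Hence $a=\limsup h/g$ is finite.

For $a'>a$, choose $T$ with $h\le a'g$ on $[T,\infty)$. For large $t$,
$$h(t)\le z(t)+a'\big(\tilde qg(t)+z(t)\big)+\sup h\cdot\int_0^T\tilde c(t-s)\,ds .$$
The last integral is at most $z(t)/(g(T)-g(t))=o(g(t))$. Therefore $a\le\tilde qa'$ for all $a'>a$, and $a=0$. ∎

## 3. Exact formulas. A general inequality.

We first record some identities. Clearly $\beta_i(\theta,o)=\sum_k\pi_{\theta,o}(k)\lambda_i(o+k)$, and this is positive exactly when $o+e_i\in\mathcal S$. Also $\partial_\theta Z(\theta,o)=\sum_jZ(\theta,o+e_j)$. Introduce the symmetric matrix
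$$M_{ij}(\theta,o)=\frac{Z(\theta,o+e_i+e_j)}{Z(\theta,o)}-\beta_i(\theta,o)\beta_j(\theta,o).$$
It equals $\beta_j(\theta,o)[\beta_i(\theta,o+e_j)-\beta_i(\theta,o)]$ if $\beta_j>0$, and it vanishes otherwise. Using (1), we obtain
$$\partial_\theta\ln Z=\sum_j\beta_j,\qquad \partial_\theta\beta_i=\sum_jM_{ij},\qquad \sum_j|M_{ij}|\le\kappa\beta_i .\tag{5}$$
Since $\beta_i(0,o)=\lambda_i(o)$ and $\lambda_i$ is nonincreasing, for $o+e_i\in\mathcal S$ it follows that
$$|\partial_\theta\ln\beta_i(\theta,o)|\le\kappa,\qquad e^{-\kappa}\lambda_i(o)\le\beta_i(\theta,o)\le\lambda_i(o).\tag{6}$$

Let $w$ be a measure of total mass $\theta\le1$ on a space of marks. Draw the counts from $\pi_{\theta,o}$ and give the customers independent marks with law $w/\theta$. Denote the law of this configuration by $\Gamma(w,o)$.

**Lemma 1.** *Let $E$ be a set of marks whose complement has mass $\theta'$. Under $\Gamma(w,o)$, consider the part of the configuration with marks in $E$, and let $k$ be its count vector.*

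*(a) With respect to the Poisson configuration of intensity $w|_E$ in each class, this part has density*
$$e^{n(\theta-\theta')}\,Z(\theta',o+k)/Z(\theta,o).$$
*Given this part, the counts of the other customers have law $\pi_{\theta',o+k}$.*

*(b) Suppose that the marks in $E$ have a time coordinate $u\in(0,s]$, in which $w|_E$ has a bounded density $p(u)$. Let $k_u$ count the points up to time $u$. Then this part is a marked point process with intensities*
$$p(u)\,\beta_i\Big(\theta-\int_0^up,\ o+k_{u-}\Big).$$

*Proof.* The whole configuration has density $e^{n\theta}\Phi(o+\cdot)/Z(\theta,o)$ with respect to the Poisson one. Integrating out the customers outside $E$ gives (a).

Apply (a) to the points up to time $u$. At a point of class $i$, the density is multiplied by $\beta_i$. Between points, its logarithmic derivative is $-p(u)\sum_i(\beta_i-1)$, by (5). This is the likelihood ratio of Property 1, which proves (b). ∎

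The next lemma says that changing the mean arrival rates costs entropy.

**Lemma 2.** *Let $\nu$ be a law with $D(\nu\|\pi_{\theta,o})<\infty$, and put $a_i=\sum_k\nu(k)\lambda_i(o+k)$. Then*
$$\sum_i\operatorname{kl}\big(a_i,\beta_i(\theta,o)\big)\le\eta\,D(\nu\|\pi_{\theta,o}).\tag{7}$$

*Proof.* The case $\theta=0$ is trivial. We may assume that $g=d\nu/d\pi_{\theta,o}$ is bounded away from $0$ and $\infty$. Indeed, if $g$ is truncated to $[1/R,R]$ and normalized, both sides of (7) converge as $R\to\infty$ by dominated convergence.

Give the customers independent marks, uniform on $(0,\theta]$, and let $k_u$ count those with marks at most $u$. By Lemma 1, under $\pi_{\theta,o}$ this process has intensities
$$b_j(u)=\beta_j(\theta-u,\ o+k_{u-}).$$
The likelihood ratio of its history under $\nu$ is $g_u(k_u)$, where $g_u(k)=\sum_{k'}\pi_{\theta-u,o+k}(k')\,g(k+k')$. So under $\nu$ the intensities are $b_j(1+y_j)$, with the bounded factor
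$$1+y_j(u)=g_u(k_{u-}+e_j)/g_u(k_{u-}).$$
Put $y_j=0$ when $b_j=0$. Let $f(y)=(1+y)\ln(1+y)-y$. By Property 1,
$$D(\nu\|\pi_{\theta,o})=E_\nu\int_0^\theta\sum_jb_j\,f(y_j)\,du .$$

The process $\beta_i(\theta-u,o+k_u)$ starts at $\beta_i:=\beta_i(\theta,o)$ and ends at $\lambda_i(o+k_\theta)$. Evaluate $M_{ij}$ at $(\theta-u,o+k_{u-})$. By (5), the process has derivative $-\sum_jM_{ij}$ between points. At a point of class $j$ it jumps by $M_{ij}/b_j$. Therefore
$$a_i-\beta_i=E_\nu\int_0^\theta\sum_jM_{ij}\,y_j\,du .$$

If $\beta_i=0$, then $a_i=0$ and the index $i$ contributes nothing to (7). Otherwise put $x_i=a_i/\beta_i-1$. By (6), $b_i(u)\le\lambda_i(o)\le e^\kappa\beta_i$. So (5) gives
$$E_\nu\int_0^\theta\sum_j\frac{|M_{ij}|}{\beta_i}\,du\le A:=1+\kappa e^\kappa .$$

The function $f(y)/y^2$ decreases on $[-1,\infty)$, and $f(-1)<3f(1)$. Consequently, for $y\ge-1$,
$$f(|y|)\le f(y)\le3f(|y|),\qquad f(A|y|)\le A^2f(|y|).$$
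Since $f$ is convex, $f(0)=0$ and $f$ increases on $[0,\infty)$, Jensen's inequality yields
$$f(x_i)\le 3f(|x_i|)\le\frac3A\,E_\nu\int_0^\theta\sum_j\frac{|M_{ij}|}{\beta_i}f(A|y_j|)\,du\le3A\,E_\nu\int_0^\theta\sum_j\frac{|M_{ij}|}{\beta_i}f(y_j)\,du .$$
Multiply by $\beta_i$ and sum over $i$. As $\beta_if(x_i)=\operatorname{kl}(a_i,\beta_i)$ and $\sum_i|M_{ij}|\le\kappa b_j$, we obtain (7) with the constant $3A\kappa=\eta$. ∎

We now turn to the dynamics. Allow any deterministic initial state whose customers have all left by time $t_0$. For the empty state take $t_0=0$.

Mark each customer by its arrival and departure times $(u,v)$, and let $w(du,dv)=du\,B(dv-u)$. The stationary law of the full state at time $t$ is then
$$\mu_t=\Gamma\big(w|_{\{u\le t<v\}},0\big).$$
Let $\mu_t^\circ$ be $\mu_t$ conditioned on having no customer with $u\le0$:
$$\mu^\circ_t=\Gamma\big(w|_{\{0<u\le t<v\}},0\big).$$
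Its counts have law $\pi_{\theta_t,0}$. For $M/G/\infty$ started empty, $\mu_t^\circ$ is exactly the law of $X(t)$.

The conditioning event has probability $e^{-L(t)}$, where
$$L(t)=\ln\frac{Z(1,0)}{Z(\theta_t,0)}=\int_{\theta_t}^1\sum_i\beta_i(\theta,0)\,d\theta .$$
Since $m=\sum_i\beta_i(1,0)$, (6) shows that $e^{-\kappa}\rho\le m\le\rho$ and, for $s\le t$,
$$L(t)\le\rho\psi(t),\qquad L(s)-L(t)\le\rho\big(\psi(s)-\psi(t)\big),\qquad e^{-\kappa\psi(t)}m\psi(t)\le L(t)\le e^{\kappa\psi(t)}m\psi(t).\tag{8}$$

For $t\ge t_0$ put
$$V(t)=D(X(t)\|\mu_t),\qquad H(t)=D(X(t)\|\mu_t^\circ).$$
All customers of $X(t)$ arrived after time $0$, so $V(t)=L(t)+H(t)$.

Fix $t\ge t_0$. For $0\le s\le t$, let $O_s$ be the configuration of *survivors*: the customers with $u\le s$ and $v>t$, together with their marks. Let $o_s$ be its count vector. The configuration $O_s$ is part of both $X(s)$ and $X(t)$, it grows with $s$, and $O_t=X(t)$. When $O_s$ is compared with the law of a larger configuration, we use the restriction of that law to $\{u\le s,\ v>t\}$.

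By Property 1, the point process $(O_s)$ has, with respect to its own history, the intensities
$$\overline B(t-s)\,a_i(s),\qquad a_i(s)=E\big[\lambda_i(Q(s))\mid O_s\big]\le\lambda_i(o_s),$$
for almost all $s$. By Lemma 1(b), its intensities under $\mu_t^\circ$ are $\overline B(t-s)\beta_i(\theta_{t-s},o_{s-})$. The departure marks have the same conditional law in both cases. By (6), Property 1 applies and gives the exact formula
$$J(s):=D(O_s\|\mu_t^\circ)=\int_0^s\overline B(t-u)\,E\sum_i\operatorname{kl}\big(a_i(u),\beta_i(\theta_{t-u},o_u)\big)\,du,\qquad J(t)=H(t).\tag{9}$$

Put $\kappa_1=\max(1,\kappa)$. By (6) and the convexity of $\operatorname{kl}$ in its first argument, the sum in (9) is at most $\kappa_1\rho$. Hence
$$K(s):=D(O_s\|\mu_t)=L(t)+J(s)\le\kappa_1\rho\,\psi(t-s).\tag{10}$$
In particular, $V(t)=K(t)\le\kappa_1\rho$.

## 4. Estimates through the busy period.

**Theorem 1.** *Let the network have influence at most $\kappa$, and let $B$ be any distribution on $(0,\infty)$ with mean $1$.*

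*(a) If the network starts empty, then for all $t\ge0$*
$$e^{-\kappa}m\,\psi(t)\le D(X(t)\|\mu)\le\rho\,\Psi(t).$$

*(b) If it starts from any state whose customers have all left by time $t_0$, then for all $t\ge0$*
$$D(X(t_0+t)\|\mu)\le\kappa_1\rho\,\Psi(t).$$

*Proof.* Let $t_0\le s\le t$. The survivors $O_s$ have the same law under $\mu_s$ and under $\mu_t$. Indeed, the remaining marks form the sets $\{u\le s<v\le t\}$ and $\{s<u\le t<v\}$ respectively. Both sets have mass $\theta_{t-s}$, so Lemma 1(a) gives the same density. Thus $D(O_s\|\mu_s)=K(s)$.

Apply the chain rule to $X(s)$, conditioning on $O_s$, and keep only the counts of the other customers. If $\nu_s$ denotes the conditional law of $Q(s)-o_s$ given $O_s$, then Lemma 1(a) gives
$$V(s)\ge K(s)+E\,D\big(\nu_s\,\|\,\pi_{\theta_{t-s},o_s}\big).$$
The mean of $\lambda_i(o_s+\cdot)$ under $\nu_s$ is $a_i(s)$. By (9) and Lemma 2, for almost all $s\in[t_0,t]$,
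$$K'(s)\le\eta\,\overline B(t-s)\big(V(s)-K(s)\big).$$
Equivalently,
$$\frac d{ds}\Big(K(s)\,e^{-\eta\theta_{t-s}}\Big)\le c(t-s)\,V(s).$$
Integrating from $t_0$ to $t$, we arrive at the renewal inequality
$$V(t)\le e^{-\eta\theta_{t-t_0}}K(t_0)+\int_{t_0}^tc(t-s)\,V(s)\,ds.\tag{11}$$

For the empty start, $K(0)=L(t)\le\rho\psi(t)$. By concavity of $x\mapsto1-e^{-\eta x}$,
$$\psi(t)\,e^{-\eta\theta_t}\le q^{-1}\big(1-e^{-\eta\psi(t)}\big)e^{-\eta\theta_t}=q^{-1}\int_t^\infty c(x)\,dx .$$
Comparing (11) with (4) gives $V\le\rho\Psi$. The lower bound in (a) follows from $V\ge L$ and (8).

For (b), use $K(t_0)\le\kappa_1\rho\psi(t-t_0)$ from (10), and apply the same comparison to $V(t_0+\cdot)$. ∎

For $M/G/\infty$ every $\kappa>0$ is admissible, and $\Psi(t)\to\psi(t)$ as $\kappa\to0$. Both bounds in (a) then become $\rho\int_t^\infty\overline B(x)\,dx$. This is the quantity that appears in the first estimate of [1].

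Theorem 1 also gives a bound in which the total load does not appear. In a loss network started empty, let $p_i(t)$ and $p_i$ be the transient and stationary blocking probabilities of class $i$. Apply Lemma 2 to the law of $Q(t)$, and use $\operatorname{kl}(a,b)\ge(a-b)^2/2$ on $[0,1]^2$. This gives
$$\frac1\rho\sum_i\lambda_i\big(p_i(t)-p_i\big)^2\le2\eta\,\Psi(t).$$

### 4.1 Light tails.

Since $q<1$ and $c\le\eta\overline B$, for a light-tailed $B$ there is a $\delta>0$ such that
$$\int_0^\infty e^{\delta x}c(x)\,dx\le1.\tag{12}$$
It depends only on $B$ and $\kappa$.

**Theorem 2.** *Let the network have influence at most $\kappa$, let $B$ have a light tail, and let $\delta$ satisfy (12). For any initial state whose customers have all left by time $t_0$,*
$$\varphi(t_0+t)\le d(t_0+t)\le\sqrt{\frac{\kappa_1\rho}{2q}}\;e^{-\delta t/2},\qquad t\ge0 .$$

*Proof.* By (12),
$$\int_t^\infty c(x)\,dx+\int_0^tc(x)e^{-\delta(t-x)}\,dx\le e^{-\delta t}.$$
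Comparison with (4) gives $\Psi(t)\le q^{-1}e^{-\delta t}$. Now apply Theorem 1(b) and Pinsker's inequality. ∎

Thus a time $\delta^{-1}\ln(2+\rho)+O(1)$ after the initial customers have left is enough for any fixed accuracy. No density or non-lattice condition is needed, so constant service is included. The logarithm cannot be removed in general, since $d(t)=1-\exp(-\rho e^{-t})$ for $M/M/\infty$.

### 4.2 Heavy tails. Subexponential functions.

Here (11) gives the exact constant as well as the order.

**Theorem 3.** *Fix $\kappa$ and a distribution $B$ with subexponential integrated tail. Uniformly over all networks with influence at most $\kappa$, started empty, as $t\to\infty$,*
$$D(X(t)\|\mu)=(1+o(1))\,m\psi(t),\qquad d(t)=1-e^{-m\psi(t)}+o(1).$$
*Moreover, along any sequence of such networks with $m\to\infty$,*
$$\sup_{t\ge0}\Big|d(t)-\big(1-e^{-m\psi(t)}\big)\Big|\to0 .$$

*Proof.* Substitute $V=L+H$ into (11), and use $e^{-\eta\theta_t}=1-\int_0^tc$. By (8),
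$$H(t)\le(c*H)(t)+\rho\int_0^tc(t-s)\big(\psi(s)-\psi(t)\big)\,ds .$$
The last integral is $o(\psi(t))$ by (3). Put $x=m\psi(t)$. Property 3 with $g=\psi$, together with $\rho\le e^\kappa m$, gives
$$H(t)\le\varepsilon(t)\,x,$$
where $\varepsilon(t)\to0$ depends only on $B$ and $\kappa$. By (8), $L(t)/x\to1$ uniformly. This proves the assertion about entropy.

The absence of customers older than $t$ has probability $1$ for $X(t)$ and probability $e^{-L(t)}$ under $\mu_t$. Also $\|\mu_t^\circ-\mu_t\|=1-e^{-L(t)}$. By the triangle inequality and Pinsker's inequality,
$$0\le d(t)-\big(1-e^{-L(t)}\big)\le\min\Big\{\exp(-e^{-\kappa}x),\ \sqrt{\varepsilon(t)x/2}\Big\}.$$
The supremum of the right side over $x\ge0$ tends to $0$. Since $L(t)/x\to1$ uniformly, we also have $e^{-L(t)}-e^{-x}\to0$ uniformly. This proves the assertion about $d(t)$.

Finally, fix $T$. For $t\le T$, both $d(t)$ and $1-e^{-m\psi(t)}$ lie between $1-\exp(-e^{-\kappa}m\psi(T))$ and $1$. Letting first $m\to\infty$ and then $T\to\infty$ proves the last assertion. ∎

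The function $1-e^{-m\psi(t)}$ is the exact value of $d(t)$ for an $M/G/\infty$ system with load $m$. In the limit, the interaction therefore enters only through the carried load.

For $m>1$ define $t_m$ by $m\psi(t_m)=1$. If $\overline B$ is regularly varying with index $-\alpha<-1$, then
$$d(yt_m)\to1-\exp(-y^{1-\alpha}),\qquad y>0 .$$
For lognormal service, and for Weibull service with shape less than $1$, $d(yt_m)$ tends to $1$ for $y<1$ and to $0$ for $y>1$. So in these cases there is a cutoff at time $t_m$.

### 4.3 Heavy tails. Regularly varying functions.

The vector $Q(t)$ may approach its limit earlier than the full state. For $M/G/\infty$ its law is $\pi_{\theta_t,0}$. For loss systems the same expression is known as the modified offered load approximation [18]. We justify it for tails with $1<\alpha<2$.

**Theorem 4.** *Fix $\kappa$, and let $\overline B$ be regularly varying with index $-\alpha$, where $1<\alpha<2$. There is a function $\varepsilon(t)\to0$, depending only on $B$ and $\kappa$, such that every network with influence at most $\kappa$, started empty, satisfies*
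$$\big\|P(Q(t)\in\cdot)-\pi_{\theta_t,0}\big\|\le\varepsilon(t)\sqrt\rho\,\psi(t).$$
*Consequently, when $\psi(t)\le1/2$,*
$$\varphi(t)\le\big\|P(Q(t)\in\cdot)-\pi\big\|\le\big(\sqrt{1+\kappa}+\varepsilon(t)\big)\sqrt\rho\,\psi(t).$$

*Proof.* We repeat the proof of Theorem 1, applying the chain rule with $\mu_s^\circ$ in place of $\mu_s$. Choose $\epsilon>0$ with $(1+\epsilon)q<1$. The constants $C,C'$ below depend only on $\kappa$.

We need one elementary inequality. Let $b,b'>0$, $0\le\tau\le1$, and suppose that $x=\ln(b'/b)$ satisfies $|x|\le\kappa\tau$. Then for all $a\ge0$,
$$\operatorname{kl}(a,b)\le(1+\epsilon)\operatorname{kl}(a,b')+Cb'\tau^2.\tag{13}$$
Indeed,
$$\operatorname{kl}(a,b)-\operatorname{kl}(a,b')=(a-b')x+b'(e^{-x}-1+x),$$
and Young's inequality gives
$$(a-b')x\le\epsilon\operatorname{kl}(a,b')+\epsilon b'\big(e^{x/\epsilon}-1-x/\epsilon\big).$$

Fix $s\le t$ and put $\tau=\psi(s)-\psi(t)$. The total mass of the marks under $\mu_s^\circ$ is $\theta_t-\tau$. By Lemma 1(b), the entropy $\tilde J(s)=D(O_s\|\mu_s^\circ)$ is given by (9) with $\theta_{t-u}-\tau$ in place of $\theta_{t-u}$. By (6) and (13),
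$$J(s)\le(1+\epsilon)\tilde J(s)+C\rho\tau^2 .$$

Under $\mu_s^\circ$, given $O_s$, the counts of the other customers have law $\pi_{\theta_{t-s}-\tau,o_s}$. The chain rule and Lemma 2 give
$$E\sum_i\operatorname{kl}\big(a_i(s),\beta_i(\theta_{t-s}-\tau,o_s)\big)\le\eta\big(H(s)-\tilde J(s)\big).$$
Apply (13) to the integrand of (9) and combine the last two displays. For almost all $s$,
$$J'(s)\le\eta\,\overline B(t-s)\Big[(1+\epsilon)H(s)-J(s)+C'\rho\tau^2\Big].$$

Integrate as before, using $J(0)=0$ and $\tau^2\le\psi(s)^2-\psi(t)^2$. With $\tilde c=(1+\epsilon)c$ we obtain
$$H(t)\le(\tilde c*H)(t)+C'\rho\int_0^t\tilde c(y)\big(\psi(t-y)^2-\psi(t)^2\big)\,dy .$$

The last integral is $o(\psi(t)^2)$. For the part $y\le t/2$ this follows from regular variation and dominated convergence. The remaining part is at most a constant times $\overline B(t/2)\int_0^t\psi^2$. Since $\alpha<2$, we have $\int_0^\infty\psi=\infty$, and Karamata's theorem gives
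$$\int_0^t\psi^2=o\Big(\int_0^t\psi\Big)=o\big(t\psi(t)\big),\qquad t\,\overline B(t/2)=O(\psi(t)).$$
By Property 3 with $g=\psi^2$, we conclude that $H(t)=o(\rho\psi(t)^2)$ uniformly. Pinsker's inequality proves the first assertion.

Let $m_\theta=\theta\sum_i\beta_i(\theta,0)$ be the mean of $|k|$ under $\pi_{\theta,0}$. By (6), $|\partial_\theta m_\theta|\le(1+\kappa)\rho$. For $\theta\ge1/2$,
$$D(\pi_{\theta,0}\|\pi)+D(\pi\|\pi_{\theta,0})=(m-m_\theta)\ln(1/\theta)\le2(1+\kappa)\rho(1-\theta)^2 .$$
Pinsker's inequality and the triangle inequality give the second assertion. ∎

The order $\sqrt\rho\,\psi(t)$ in total variation is attained by $M/G/\infty$ when $\rho\ge1$ and $\sqrt\rho\,\psi(t)\le1$. For $\alpha\ge2$, Theorem 3 is still exact for the full state, but we do not determine the sharp uniform order for $Q(t)$ alone.

## 5. Networks with bounded influence.

Put
$$\ell=\sup_{k,j:\ k+e_j\in\mathcal S}\ \sum_i\big(\lambda_i(k)-\lambda_i(k+e_j)\big),\qquad \lambda_c(\Delta)=\frac{(\Delta-1)^{\Delta-1}}{(\Delta-2)^{\Delta}} .$$

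**Theorem 5.** *In each of the following cases, (1) holds with a constant that does not depend on the size of the network.*

*(a) The network is arbitrary and $0<\ell<1$. Then one can take $\kappa=\ell/(1-\ell)$.*

*(b) In a loss network with arbitrary capacities, each call uses one circuit on each of at most two links, and the load offered to each link is at most $\Lambda$. Then one can take $\kappa=2(e^\Lambda-1)$.*

*(c) In a hard-core network, the graph has maximum degree at most $\Delta$, where $\Delta\ge3$, and every vertex has arrival rate $\lambda<\lambda_c(\Delta)$. Then $\kappa$ depends only on $\Delta$ and $\lambda$.*

*Proof.* By continuity we may take $\theta>0$. The left side of (1), multiplied by $\theta$, is the $\ell^1$ distance between the mean vectors of $\pi_{\theta,o}$ and $\pi_{\theta,o+e_j}$.

(a) These laws are stationary for birth-and-death chains $k$ and $k'$ with unit death rate per customer and birth rates $\theta\lambda_i(o+k)$ and $\theta\lambda_i(o+e_j+k')$. Start both chains at zero and let them jump together whenever possible.

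The distance $r=|k-k'|_1$ decreases by one at rate at least $r$, and increases by one at rate at most $\theta\ell(r+1)$. If $\theta\ell<1$, then $Er\le\theta\ell/(1-\theta\ell)$ at all times. The means converge, because both chains are dominated by $M/M/\infty$ systems. Hence
$$\sum_i|\beta_i(\theta,o+e_j)-\beta_i(\theta,o)|\le\frac{\ell}{1-\theta\ell}\qquad\text{whenever }\theta\ell<1.\tag{14}$$

(b) We use the coupling of Chen and Gu [15]. Replace route $i$ by $R$ routes, each carrying at most one call and having weight $\theta\lambda_i/R$. As $R\to\infty$, the mean counts converge to the original ones.

Compare two such laws $P$ and $P'$ whose capacities agree, except that $P'$ has one circuit fewer on a link $v$. Then $P'$ is $P$ conditioned on $v$ not being full. So the mean occupancy of $v$ is no larger under $P'$. If any route passes through $v$, some such route is therefore busy with no greater probability under $P'$ than under $P$. Sample its state monotonically in the two systems, delete it, and adjust the capacities.

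If the states agree, the remaining laws again differ only by one circuit on $v$. If they disagree, the difference moves to the other link of the route, with the roles of the two laws exchanged. It disappears if the route has no other link. When no route through the current link remains, the laws coincide.

A route of weight $w$ is idle with conditional probability at least $(1+w)^{-1}$. So each time the difference reaches a link, with probability at least $e^{-\theta\Lambda}$ all routes examined there are idle in the system with the larger capacity. In that event there are no further disagreements. The mean number of disagreements is thus at most $e^{\theta\Lambda}-1$.

A permanent call removes at most two circuits. The distance between the mean vectors is therefore at most $2(e^{\theta\Lambda}-1)\le2\theta(e^\Lambda-1)$.

(c) We use the following result of [10]. There is a constant $C=C(\Delta,\lambda)$ such that, for the hard-core law on any graph of maximum degree at most $\Delta$, with any activity in $(0,\lambda]$, and for every vertex $j$,
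$$\sum_{i\ne j}\big|P(k_i=1\mid k_j=1)-P(k_i=1\mid k_j=0)\big|\le C .$$
The law $\pi_{\theta,o}$ is a hard-core law with activity $\theta\lambda$ on an induced subgraph. So the left side of (1) is at most $(1+C)/\theta$. Use this for $\theta\ge1/(2\ell)$ and (14) for smaller $\theta$. Since $\ell\le(\Delta+1)\lambda$, we can take $\kappa=2(\Delta+1)\lambda(1+C)$. ∎

**Remark.** The threshold in (c) cannot be raised. For $\lambda$ slightly above $\lambda_c(\Delta)$, there are $\Delta$-regular graphs with $n$ vertices on which the Glauber dynamics mixes exponentially slowly [16]. By Cheeger's inequality, some set $A$ with $\pi(A)\le1/2$ has stationary exit rate at most $e^{-\gamma n}\pi(A)$, where $\gamma>0$.

This rate does not depend on $B$, since the transition $k\to k+e_i$ and its reverse both have stationary rate $\pi(k)\lambda_i(k)$. Started from $\mu$ conditioned on $A$, the network therefore stays in $A$ for an exponentially long time with high probability. For light tails its initial customers leave in time $O(\ln n)$, so the conclusion of Theorem 2 cannot hold with constants independent of $n$. Thus $\lambda_c(\Delta)$ is the threshold for fast convergence on all graphs of maximum degree $\Delta$, for every light-tailed service law.
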